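# A SHORT PROOF OF THE CENTRAL LIMIT THEOREM FOR SUSLIN VAPNIK–ČERVONENKIS CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\nu_n=n^{1/2}(P_n-P)$ be the normalized empirical measure of $n$ independent observations with law $P$. Dudley proved in 1978 that on a Vapnik–Červonenkis class satisfying a Suslin measurability condition, $\nu_n$ converges in law for the supremum norm to a Gaussian process with bounded, uniformly continuous paths. We give a short proof which needs no bound on covering numbers, no chain of nets and no separate uniform law of large numbers. The coordinates of the maximizer of a sum with random signs are revealed in random order. This produces two martingales, and both are controlled by counting traces. The same argument yields Dudley's theorems for empirically measurable classes with a finite integral of entropy with inclusion, and for sequences of sets with $\sum_m P(A_m)^r<\infty$ for some $r$.

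*Key words and phrases.* Central limit theorems, empirical measures, Donsker classes, Vapnik–Červonenkis classes, martingales.

## 1. Introduction.

Donsker (1952) found the limit law of the empirical process indexed by half-lines. Dudley (1978, Theorem 7.1) showed that the half-lines can be replaced by any suitably measurable Vapnik–Červonenkis class. His argument was simplified by symmetrization with random signs; see Pollard (1982) and Giné and Zinn (1984). The resulting proof, as in van der Vaart and Wellner (1996, Sections 2.5 and 2.6), is the simplest earlier one known to us. After symmetrizing, it has three steps:

1. The bound on the number of traces is converted into a bound on covering numbers.
2. A maximal inequality is applied along a chain of nets.
3. A uniform law of large numbers is used to pass from empirical distances to distances for $P$.

Here these three steps are replaced by one inequality on the finite cube, Lemma 2.1. Its hypothesis involves only numbers of traces. Its conclusion contains a quadratic penalty, which shows directly that $\nu_n$ is close to a Lipschitz function. Convergence in law then follows from a single finite-dimensional approximation. Beyond elementary probability and analysis, we quote only the central limit theorem in $\mathbb R^k$ and, for measurability, the projection theorem.

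The closest work to Lemma 2.1 is that of Khribch and Chérief-Abdellatif (2026). They observe a vector in Gaussian noise, expand a correlation in the orthogonal increments of two conditional means, and apply a weighted Cauchy–Schwarz inequality. This gives a bound by an integrated Bayes risk. Our lemma has the same mechanism, but observes single coordinates without noise, so that everything reduces to counting. The counting step, which bounds prediction error by information gained and information by the logarithm of the number of traces, is that of Haussler, Kearns and Schapire (1994).

The method descends from chaining with mutual information (Asadi, Abbe and Verdú (2018); Zhou, Tian and Liu (2022)). Conditional means of a maximizer also occur in the chaining argument of Zou (2026). The quadratic penalty is the "offset" of Liang, Rakhlin and Sridharan (2015). The contribution of this paper is to combine these ideas into a direct passage from traces to the central limit theorem.

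Section 2 proves the inequality on the cube, and Section 3 transfers it to $\nu_n$. Section 4 deduces convergence in law. Section 5 completes the proof for Vapnik–Červonenkis classes. Section 6, which is not needed for that result, derives the other two sufficient conditions of Dudley (1978).

We use Dudley's definitions. Let $(X,\mathcal A,P)$ be a probability space, with $X_1,X_2,\dots$ the coordinates on its countable power. Put
$$P_n:=n^{-1}\sum_{i\le n}\delta_{X_i},\qquad \nu_n:=n^{1/2}(P_n-P),\qquad d_P(C,D):=P(C\Delta D).$$
Let $G_P$ be the centered Gaussian process with covariance $P(C\cap D)-P(C)P(D)$. Fix a nonempty class $\mathcal C\subset\mathcal A$. The space $D_0$ consists of the functions on $\mathcal C$ that are sums of a bounded $d_P$-continuous function and a finite linear combination of point masses. It carries the supremum norm $\|\cdot\|$ and the $\sigma$-algebra $\mathcal B_b$ generated by its balls.

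DEFINITIONS. The class $\mathcal C$ is *empirically measurable* if each $P_n$, or equivalently each $\nu_n$, is measurable into $(D_0,\mathcal B_b)$ for the completion of $P^\infty$. It is a *Donsker class* for $P$ if, in addition, $G_P$ has a version with bounded, $d_P$-uniformly continuous paths on $\mathcal C$, and for this version
$$Ef(\nu_n)\to Ef(G_P)$$
whenever $f$ is bounded, continuous and $\mathcal B_b$-measurable on $D_0$.

We call $\mathcal C$ a *Vapnik–Červonenkis class* if, for some integer $d\geq 0$, there is no set $F$ of $d+1$ points all of whose subsets have the form $C\cap F$, $C\in\mathcal C$.

A measurable space is *Suslin* if its $\sigma$-algebra is the Borel $\sigma$-algebra of a metric which makes it a continuous image of a Polish space. The class $\mathcal C$ is *$P\epsilon$-Suslin* if it carries a $\sigma$-algebra $\mathcal S$ such that $(X,\mathcal A)$ and $(\mathcal C,\mathcal S)$ are Suslin, $\{(x,C):x\in C\}\in\mathcal A\otimes\mathcal S$, and $\mathcal S$ contains the $d_P$-open sets.

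**(1.1). THEOREM** (Dudley). *Every $P\epsilon$-Suslin Vapnik–Červonenkis class is a Donsker class for $P$.*

The *trace* of a set $C$ on $x\in X^k$ is the vector $(1_C(x_1),\dots,1_C(x_k))$. For $v\in\{0,1\}^k$, let $Q(v)$ be the set of $x\in X^k$ on which some $C\in\mathcal C$ has trace $v$. Using outer measure, put
$$m_P(k):=\sum_{v\in\{0,1\}^k}(P^k)^*(Q(v)).$$
When the sets $Q(v)$ are completion measurable, this is the expected number of traces of $\mathcal C$ on $k$ observations. Theorem 1.1 will follow from the next criterion, with $h(k)=d\log(k+1)$.

**(1.2). THEOREM.** *Let $\mathcal C$ be empirically measurable. Suppose that $\log m_P(k)\le h(k)$ for all $k\ge1$, where $h$ is nondecreasing and $\sum_k h(k)k^{-3/2}<\infty$. Then $\mathcal C$ is a Donsker class for $P$.*

We claim novelty for the proof rather than for the criterion. Under measurability assumptions, Giné and Zinn (1984) and Talagrand (1988) characterized Donsker classes of sets by the regularity of $G_P$ together with a weaker condition on the number of traces.

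## 2. Random signs.

Write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm. For a nonempty $T\subset\{0,1\}^n$ and $S\subset\{1,\dots,n\}$, let $T_S$ be the set of restrictions to $S$ of the members of $T$. For $1\le k\le n$, let $H_T(k)$ be the average of $\log\operatorname{card}T_S$ over all sets $S$ of size $k$. For $k>n$, put $H_T(k):=H_T(n)$.

**(2.1). LEMMA.** *Let $\sigma$ be uniform on $\{-1,1\}^n$. For every nonempty $T\subset\{0,1\}^n$ and every $\lambda\ge0$,*
$$E\max_{v\in T}\Big(\frac{\langle\sigma,v\rangle}{\sqrt n}-\lambda\frac{|v|^2}{n}\Big)\le\sum_{k\ge1}\frac{H_T(k)}{(k+\lambda^2)^{3/2}}.$$

PROOF. For each sign vector $s$ choose a maximizer $V(s)\in T$, and write $V:=V(\sigma)$. Let $\pi$ be a uniform random permutation of $\{1,\dots,n\}$, independent of $\sigma$. For $0\le k\le n$, let $\mathcal F_k$ be generated by the pairs $(\pi_j,V_{\pi_j})$, $j\le k$. Given $\mathcal F_k$, the vector $\sigma$ is uniform on
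$$B_k:=\{s:V_i(s)=V_i(\sigma)\text{ for }i=\pi_1,\dots,\pi_k\}.$$
Put $p_k:=2^{-n}\operatorname{card}B_k$ and $I_k:=E\log(1/p_k)$, so that $I_0=0$. For fixed $\pi$, the possible sets $B_k$ partition the cube into at most $\operatorname{card}T_{\{\pi_1,\dots,\pi_k\}}$ cells. The mean of $1/p_k$ over $\sigma$ is the number of cells. Hence $I_k\le H_T(k)$ for $1\le k\le n$, by Jensen's inequality.

Consider the martingales $N_k:=E(\sigma\mid\mathcal F_k)$ and $M_k:=E(V\mid\mathcal F_k)$, and put
$$a_k:=E|N_k|^2,\qquad b_k:=n^{-1}E|V-M_k|^2 .$$
We have $N_0=0$ and $M_n=V$. Both sequences are controlled by $I_k$:
$$a_k\le2I_k,\qquad b_{k-1}\le I_k-I_{k-1}\qquad(1\le k\le n).\tag{2.2}$$

The first bound is the familiar level-one inequality. Let $u:=N_k$, which is the average of $s$ over $B_k$. By convexity,
$$e^{|u|^2}\le\frac1{\operatorname{card}B_k}\sum_{s\in B_k}e^{\langle u,s\rangle}\le\frac1{p_k}\prod_i\cosh u_i\le\frac{e^{|u|^2/2}}{p_k}.$$
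Thus $|N_k|^2\le2\log(1/p_k)$.

For the second bound, let $i:=\pi_k$. The proportion of $s\in B_{k-1}$ with $V_i(s)=V_i(\sigma)$ is $q:=p_k/p_{k-1}$. So
$$(V_i-M_{k-1,i})^2=(1-q)^2\le1-q\le\log(1/q).$$
Given $\sigma$ and $\pi_1,\dots,\pi_{k-1}$, the index $i$ is uniform among the $n-k+1$ remaining coordinates, and $V-M_{k-1}$ vanishes on the others. The mean of the left side is therefore at least $b_{k-1}$. This proves (2.2).

Let $w_k:=(k+\lambda^2)^{1/2}$. We use the orthogonality of martingale increments, the inequality $xy\le x^2/(4w_k)+w_ky^2$, and summation by parts with $b_n=0$:
$$\begin{aligned}
n^{-1/2}E\langle\sigma,V\rangle&=\sum_{k=1}^n n^{-1/2}E\langle N_k-N_{k-1},\,M_k-M_{k-1}\rangle\\
&\le\sum_{k=1}^n\Big(\frac{a_k-a_{k-1}}{4w_k}+w_k(b_{k-1}-b_k)\Big)\\
&=\lambda b_0+\sum_{k=1}^n\Big(\frac{a_k-a_{k-1}}{4w_k}+(w_k-w_{k-1})b_{k-1}\Big).
\end{aligned}$$
Now $b_0\le n^{-1}E|V|^2$ and $w_k-w_{k-1}\le1/w_k$. So the expectation in the lemma is at most $\sum_{k\le n}c_k/w_k$, where
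$$c_k:=\tfrac14(a_k-a_{k-1})+b_{k-1}\ge0.$$
By (2.2), $c_1+\dots+c_k\le\frac32I_k\le\frac32H_T(k)$. Since $1/w_k\le\sum_{j\ge k}1/(2w_j^3)$, interchanging the sums gives
$$\sum_{k\le n}\frac{c_k}{w_k}\le\frac34\sum_{j\ge1}\frac{H_T(j)}{w_j^3}.\qquad\square$$

## 3. Symmetrization.

In this section and the next, assume the hypotheses of Theorem 1.2. Put
$$\eta(\lambda):=\sum_{k\ge1}h(k)(k+\lambda^2)^{-3/2}.$$
Then $\eta(0)<\infty$, and $\eta(\lambda)\to0$ as $\lambda\to\infty$ by dominated convergence.

**(3.1). PROPOSITION.** *For $\lambda\ge0$ and $n\ge\max(1,4\lambda^2)$, there is a measurable function $W\ge0$ of $X_1,\dots,X_n$ such that $EW\le16\eta(\lambda)$ and*
$$|\nu_n(C\setminus D)|\le4\lambda P(C\setminus D)+W\qquad\text{for all }C,D\in\mathcal C.$$

PROOF. We first enlarge the set of traces so that it depends measurably on the sample. For each $v$, take a measurable $Q'(v)\supset Q(v)$ whose measure is the outer measure of $Q(v)$. For $x\in X^n$, let $U(x)$ consist of those $u\in\{0,1\}^n$ whose restrictions satisfy $x_S\in Q'(u_S)$ for every nonempty $S$. Then $U(x)$ depends measurably on $x$ and contains all traces of $\mathcal C$ on $x$. With $\xi:=(X_1,\dots,X_n)$ and $\operatorname{card}S=k$,
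$$E\operatorname{card}U(\xi)_S\le\sum_{v\in\{0,1\}^k}P^k(Q'(v))=m_P(k).$$

Let $T(x)$ be the set of vectors $(u_i(1-u_i'))_{i\le n}$ with $u,u'\in U(x)$. It contains $0$ and the trace of every $C\setminus D$. Also $\operatorname{card}T(x)_S\le(\operatorname{card}U(x)_S)^2$. Thus $EH_{T(\xi)}(k)\le2h(k)$ for all $k$, by Jensen's inequality. Define
$$R(x,s):=\max_{v\in T(x)}\Big(\frac{|\langle s,v\rangle|}{\sqrt n}-\lambda\frac{|v|^2}{n}\Big)\ge 0.$$
Because $0\in T(x)$, this is at most the sum of the maxima in Lemma 2.1 for $s$ and for $-s$. Hence $ER(\xi,\sigma)\le4\eta(\lambda)$ for $\sigma$ independent of $\xi$.

Take a second sample $\xi'$, independent of $(\xi,\sigma)$, with empirical measure $P_n'$. Form $Y,Y'$ from $\xi,\xi'$ by exchanging their $i$th coordinates whenever $\sigma_i=-1$. Both $(Y,\sigma)$ and $(Y',\sigma)$ have the law of $(\xi,\sigma)$. For $A=C\setminus D$,
$$\begin{aligned}
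n^{1/2}|(P_n-P_n')(A)|&=n^{-1/2}\Big|\sum_i\sigma_i1_A(Y_i)-\sum_i\sigma_i1_A(Y_i')\Big|\\
&\le\lambda(P_n+P_n')(A)+R(Y,\sigma)+R(Y',\sigma).
\end{aligned}$$
Integrate over $\xi'$ and $\sigma$ with $\xi$ fixed, and let $W/2$ be the integral of the last two terms. Then $W$ does not depend on $A$, $EW\le16\eta(\lambda)$, and
$$|\nu_n(A)|\le\lambda(P_n+P)(A)+W/2\le2\lambda P(A)+\lambda n^{-1/2}|\nu_n(A)|+W/2.$$
Since $\lambda n^{-1/2}\le\frac12$, the result follows. $\square$

## 4. Convergence in law.

PROOF OF THEOREM 1.2. First we show that $\mathcal C$ is totally bounded for $d_P$. Apply Proposition 3.1 with $\lambda=0$, and fix a sample of size $n$ at which $W\le16\eta(0)$. If $C$ and $D$ have the same trace on it, then
$$P_n(C\setminus D)=P_n(D\setminus C)=0,$$
so $d_P(C,D)\le32\eta(0)n^{-1/2}$. There are at most $2^n$ traces, and $n$ is arbitrary. Total boundedness follows.

Now let $\lambda>0$, and consider the following property of a function $\phi$ and a number $z\ge0$:
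$$|\phi(C)-\phi(D)|\le4\lambda d_P(C,D)+z\qquad\text{for all }C,D.\tag{4.1}$$
For $n\ge4\lambda^2$, Proposition 3.1 gives (4.1) on $\mathcal C$ with $\phi=\nu_n$ and $z=Z_n:=2W$. Here $EZ_n\le32\eta(\lambda)$.

Next we construct the version of $G_P$. Take a countable dense $\mathcal C_0\subset\mathcal C$, and put
$$Z(\lambda):=\sup_{C,D\in\mathcal C_0}\big(|G_P(C)-G_P(D)|-4\lambda d_P(C,D)\big).$$
The corresponding maximum over a finite subclass is a nonnegative continuous function of finitely many coordinates. By the finite-dimensional central limit theorem, its mean is at most $\liminf_n EZ_n$. Monotone convergence gives $EZ(\lambda)\le32\eta(\lambda)$.

Since $Z(\lambda)$ is nonnegative and nonincreasing in $\lambda$, it tends to $0$ almost surely as $\lambda\to\infty$. So almost every path is uniformly continuous on $\mathcal C_0$. Extend these paths to $\mathcal C$ by continuity, replace the others by $0$, and call the result $G$. This is a version of $G_P$, because $E(G_P(C)-G_P(D))^2\le d_P(C,D)$. It satisfies (4.1) on $\mathcal C$ with $z=Z(\lambda)$.

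As $\mathcal C$ is totally bounded, the uniformly continuous functions on it are bounded and form a separable subspace $\mathcal U$ of $D_0$. Distances in $\mathcal U$ are suprema over $\mathcal C_0$. Thus $G$ is a Borel random element of $\mathcal U$.

It remains to prove convergence. Given $\varepsilon>0$, choose $\lambda>0$ with $32\eta(\lambda)\le\varepsilon$. Choose a finite $F\subset\mathcal C$ such that every member of $\mathcal C$ is within $\varepsilon/(8\lambda)$ of $F$. Following the extension formula of McShane (1934), put
$$L\phi(C):=\min_{D\in F}\big(\phi(D)+4\lambda d_P(C,D)\big).$$
This is a continuous map of $\phi|_F\in\mathbb R^F$ into $\mathcal U$. Hence $L\nu_n\to LG$ in law in $\mathcal U$. Moreover, (4.1) implies
$$\phi-z\le L\phi\le\phi+z+\varepsilon.$$

Let $f$ be bounded, continuous and $\mathcal B_b$-measurable on $D_0$. The functions
$$f_j(\phi):=\inf_{\psi\in D_0}\big(f(\psi)+j\|\phi-\psi\|\big),\qquad j=1,2,\dots,$$
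are uniformly bounded, have Lipschitz constant at most $j$, and increase to $f$. For $n\ge4\lambda^2$,
$$f(\nu_n)\ge f_j(L\nu_n)-j(Z_n+\varepsilon),\qquad f_j(LG)\ge f_j(G)-j(Z(\lambda)+\varepsilon).$$
All terms here are measurable: $f(\nu_n)$ by empirical measurability, and the values of $f_j$ because their arguments are Borel random elements of $\mathcal U$. Taking expectations,
$$\liminf_nEf(\nu_n)\ge Ef_j(LG)-2j\varepsilon\ge Ef_j(G)-4j\varepsilon.$$
Let $\varepsilon\to0$ and then $j\to\infty$. This gives $\liminf_n Ef(\nu_n)\ge Ef(G)$. The same inequality for $-f$ completes the proof. $\square$

## 5. Vapnik–Červonenkis classes.

We need the counting lemma of Vapnik and Červonenkis (1971), Sauer (1972) and Shelah (1972) only in a weak form. We include the usual induction.

**(5.1). LEMMA.** *Let $T\subset\{0,1\}^k$, and let $d\ge0$ be an integer such that $T_S\ne\{0,1\}^S$ whenever $\operatorname{card}S>d$. Then $\operatorname{card}T\le(k+1)^d$.*

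PROOF. If $k=0$ or $d=0$, then $T$ has at most one element. Otherwise, let $T'$ be the restriction of $T$ to the first $k-1$ coordinates. Let $T''$ consist of the members of $T'$ with two extensions in $T$. Then $T'$ satisfies the hypothesis with $d$, and $T''$ satisfies it with $d-1$. By induction,
$$\operatorname{card}T=\operatorname{card}T'+\operatorname{card}T''\le k^d+k^{d-1}\le(k+1)^d.\qquad\square$$

The projection theorem is the following statement. *If $(\Omega,\mathcal F,\mu)$ is a probability space and $(\mathcal C,\mathcal S)$ is a Suslin measurable space, then the projection on $\Omega$ of any set in $\mathcal F\otimes\mathcal S$ is measurable for the completion of $\mu$.* For Polish $\mathcal C$, see Cohn (1980, Proposition 8.4.4). The Suslin case follows by pulling back along a continuous surjection from a Polish space.

PROOF OF THEOREM 1.1. By the $P\epsilon$-Suslin assumption, $(x,C)\mapsto1_C(x)$ is jointly measurable and every $\psi\in D_0$ is $\mathcal S$-measurable. For each $r$, the event $\{\|P_n-\psi\|>r\}$ is therefore the projection of the measurable set
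$$\{(\omega,C):|P_n(C)-\psi(C)|>r\}.$$
Thus $\mathcal C$ is empirically measurable.

Likewise, $Q(v)$ is the projection of $\{(x,C):1_C(x_i)=v_i\text{ for all }i\}$, so it is completion measurable. Hence $m_P(k)$ is the expected number of traces, and Lemma 5.1 gives $m_P(k)\le(k+1)^d$. Apply Theorem 1.2 with $h(k)=d\log(k+1)$. $\square$

## 6. Sequences of sets and entropy with inclusion.

The next two results are Theorems 2.1 and 5.1 of Dudley (1978), where they have separate proofs. Each follows from an estimate of $m_P(k)$.

**(6.1). COROLLARY.** *If $A_m\in\mathcal A$ and $\sum_mP(A_m)^r<\infty$ for some $r<\infty$, then $\{A_m\}$ is a Donsker class for $P$.*

PROOF. The class is countable, so it is empirically measurable and the sets $Q(v)$ are measurable. We may take $r$ to be a positive integer. On $k$ observations, at most $(k+1)^r$ traces have fewer than $r$ ones. Every other trace comes from an $A_m$ containing some $r$ of the observations. The expected number of such $m$ is at most $k^r\sum_mP(A_m)^r$. So $m_P(k)\le K(k+1)^r$ for a constant $K$, and Theorem 1.2 applies. $\square$

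Let $N_I(\delta)$ be the least size of a family in $\mathcal A$ such that each $C\in\mathcal C$ satisfies $A\subset C\subset A'$ and $P(A'\setminus A)<\delta$ for some members $A,A'$ of the family.

**(6.2). COROLLARY.** *If $\mathcal C$ is empirically measurable and $\int_0^1(\log N_I(x^2))^{1/2}\,dx<\infty$, then $\mathcal C$ is a Donsker class for $P$.*

PROOF. Fix a pair $A\subset A'$ with $P(A'\setminus A)<\delta$. Sum over $v\in\{0,1\}^k$ the probabilities of the events
$$\{1_A(X_i)\le v_i\le1_{A'}(X_i)\text{ for all }i\le k\}.$$
The sum is $(1+P(A'\setminus A))^k\le e^{k\delta}$. These events, for at most $N_I(\delta)^2$ pairs, cover the sets $Q(v)$. Hence $m_P(k)\le N_I(\delta)^2e^{k\delta}$.

Put $\ell_i:=1+2\log N_I(2^{-i})$ for $i\ge0$. Then $\log m_P(k)$ is bounded by the nondecreasing function
$$h(k):=\inf_i(\ell_i+k2^{-i}).$$
Since $N_I$ is monotone, the hypothesis gives $\sum_i(2^{-i}\ell_i)^{1/2}<\infty$. The numbers $k_i:=2^i\ell_i$ increase to infinity, and $h(k)\le2^{1-i}k$ for $k\ge k_i$. Therefore
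$$\sum_{k_i\le k<k_{i+1}}h(k)k^{-3/2}\le2^{2-i}k_{i+1}^{1/2}=8\,(2^{-i-1}\ell_{i+1})^{1/2}.$$
The right side is summable in $i$, so Theorem 1.2 applies. $\square$
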